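# Discriminability Bounds the Cost of Noise for Every Task of Finite Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let ε be the mean normalized rank of a measurement, or one minus its discriminability. We assume that a subject's repeated scans are conditionally independent and identically distributed. In any normed space of dimension d ≥ 2, we prove that applying a prediction rule of scale-free variation K to a scan, instead of to the subject's true value, costs at most 22(Kε)^{1/d}. If the noise has a common scale across subjects and satisfies a moment condition, a matching lower bound holds for every population. We also determine, up to constants depending on d, how accurately k phenotypes can always be predicted. In high dimension, we show that no fixed discriminability below one guarantees that any phenotype has R² as large as an inverse polynomial in d.

## I Introduction

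A reference dataset is built before most of its uses are known. Its designers must therefore choose instruments and processing pipelines without the labels that will later be predicted. Wang et al. [1] proposed to scan a pilot cohort repeatedly, and to choose the pipeline under which a scan is most often closer to its own rescan than to a stranger's scan. This probability is now called discriminability. Its intended justification is that it bounds predictive accuracy for any downstream task.

The available theory supports that claim only in special models. The bound in [1] requires independent additive noise, Euclidean distance and two unknown moment constants, and its authors ask for the assumptions to be relaxed. The published development [2] retains additive noise. Discriminability is a function of the intraclass correlation (ICC) in the univariate Gaussian model [3]. Work on contrastive learning [4, 5] relates prediction to the spectrum of the test–retest operator, but does not derive that spectrum from ranks. Meanwhile, neuroscientists have questioned whether identifiable connectomes need be predictive at all [6].

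We give three answers, for conditionally independent and identically distributed scans and dimension d ≥ 2.

First, in any normed space and under any noise, discriminability bounds the cost of noise for all tasks of finite variation at once (Theorems 1 and 2). When the noise is regular in a sense defined below, it determines the worst-case cost up to a constant. Among such pipelines of the same dimension, the most discriminable is then minimax optimal for this cost up to a constant.

Second, in metric spaces satisfying a volume condition, discriminability guarantees many predictable phenotypes. We find the sharp dependence on their number (Theorem 3). The method also answers, for d ≥ 2, a question of Lee [7] about eigenvalues of sphere-packed graphs.

Third, in high dimension the claim fails in a strong way. A Euclidean measurement can have discriminability 0.99 although no single-scan study of polynomial size can detect its association with any binary phenotype (Theorem 4).

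The closest relatives of Theorem 3 are geometric. They include separators and first eigenvalues of neighborhood graphs [8, 9], higher eigenvalues of conformal metrics [10, 11], and their graph analogues [7, 12]. Those results concern manifolds, or graphs whose geometry is constrained everywhere. Here the only information is one average rank.

## II Results

### II.A Problem Statement

A subject V is drawn from an arbitrary population. Given V, two scans X and X′ are independent and identically distributed in a complete separable metric space (𝒳, δ). Let X″ be a scan of an independent subject, and let P be the law of X. The population mean normalized rank (MNR) is

$$\varepsilon=\mathbb P\{\delta(X,X'')\le\delta(X,X')\}.$$

Counting ties as one half, as in [1], gives a number between ε/2 and ε and changes only constants below.

A *phenotype* is a variable Y = y(V, U), where U is uniform on [0, 1] and independent of the subject and the scans. Balls B(x, r) are closed. The letters c and C denote positive absolute constants unless stated otherwise. Throughout,

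$$d\ge2,\qquad \gamma=\min(2/d,\,1/2).$$

### II.B Proposed Solution

In this subsection and the next, 𝒳 is ℝ^d with any norm. We need a true value and a measure of task complexity, neither of which should depend on a noise model.

By Rado's centerpoint theorem [13], every subject has a point θ = θ(V) such that each closed halfspace containing θ has probability at least 1/(d+1) under that subject's scan distribution. Fix a measurable choice and call it the *true value*. A Tukey median qualifies, as does the center of symmetric noise.

For a bounded Borel function f, write osc_B f = sup_B f − inf_B f. Its *variation*, in the sense of Malý [14], is

$$K(f)=\sup\Big\{\sum_i(\operatorname{osc}_{B_i}f)^d:\ B_1,B_2,\ldots\text{ are disjoint balls}\Big\}.$$

This counts the features of f without regard to their positions or widths. For example, a maximum of k tent functions of height one has variation at most 6^d k (Lemma 2).

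Write ‖Z‖_p = (𝔼|Z|^p)^{1/p}. The largest increase in L^{d/2} prediction error, over all phenotypes, from applying f to X instead of θ is ‖f(X) − f(θ)‖_{d/2}. It is attained at Y = f(θ). The same quantity bounds the increase in risk under every loss that is 1-Lipschitz in the prediction. We therefore define the *worst-case cost of noise* by

$$\mathcal C=\sup_{0<K(f)<\infty}\frac{\|f(X)-f(\theta)\|_{d/2}}{K(f)^{1/d}}.$$

For A ≥ 1, call the noise *A-regular* if there is a σ > 0 such that, almost surely,

$$\mathbb P(\|X-\theta\|\ge\sigma\mid V)\ge\tfrac12,\qquad \mathbb E(\|X-\theta\|^{2d}\mid V)\le(A\sigma)^{2d}.$$

The shape of the noise may vary between subjects. Isotropic Gaussian noise in Euclidean space is regular with an absolute A.

**Theorem 1.** *Let 𝒳 be ℝ^d with any norm, and let the population be arbitrary.*

*(i) For arbitrary noise, 𝒞 ≤ 22 ε^{1/d}.*

*(ii) For A-regular noise, 𝒞 ≥ c ε^{1/d}/A.*

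Consequently, among d-dimensional pipelines with A-regular noise, the one with the least MNR minimizes 𝒞 to within a factor CA. Each pipeline is compared with its own true value. The theorem does not account for stable information that a pipeline discards.

### II.C Reliability and Bayes Error

Let L(Z) be the Bayes classification error of Y given Z. Let M(Z) be the least mean squared error of Y given Z.

**Theorem 2.** *Let 𝒳 be ℝ^d with any norm, under arbitrary noise. Suppose Y ∈ [0, 1] and 𝔼(Y | V) = f(θ), where f takes values in [0, 1] and K(f) ≤ K. Then*

$$M(X)-M(\theta)\le484\,(K\varepsilon)^{\gamma}.$$

*If Y is binary, then also*

$$L(X)-L(\theta)\le44\,(K\varepsilon)^{1/d}.$$

*Both bounds are sharp up to absolute constants. For every norm, K ≥ 1 and 0 < ε₀ ≤ 1/K, there are examples with ε ≤ ε₀ in which the respective differences are at least (Kε₀)^γ/9 and (Kε₀)^{1/d}/5.*

### II.D Reliability and the Number of Predictable Phenotypes

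We next give a guarantee that involves neither true values nor variation. Put R²(Y) = Var 𝔼(Y | X)/Var Y, and define two quantities.

- Λ_k is the supremum, over k-dimensional spaces of centered square-integrable phenotypes, of the least R² in the space.
- For k ≥ 2, e_k is the infimum of the Bayes error over finite-valued phenotypes whose classes all have probability at most 1/k.

Call 𝒳 *(H, d)-homogeneous*, with H ≥ 1, if its balls are compact and it carries a Borel measure, positive and finite on balls of positive radius, such that

$$\operatorname{vol}B(x,R)\le(HR/r)^d\operatorname{vol}B(x,r)\qquad(0<r\le R).$$

Every normed ℝ^d qualifies with H = 1. A compact smooth d-dimensional submanifold of a larger Euclidean space qualifies for some H. Thus d may be an intrinsic dimension.

**Theorem 3.** *If 𝒳 is (H, d)-homogeneous, then under arbitrary noise and for all k,*

$$1-\Lambda_k\le CH^4d^2(k\varepsilon)^\gamma,\qquad e_k\le CH^2d\,(k\varepsilon)^{1/d}.$$

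*In Euclidean ℝ^d, for every 0 < ε₀ ≤ 1/k, there are models with ε ≤ ε₀ for which the respective left sides are at least c(kε₀)^γ and c(kε₀)^{1/d}.*

In fixed dimension, a small MNR therefore guarantees on the order of 1/ε uncorrelated phenotypes with R² ≥ 0.9.

The construction behind this theorem has a consequence for graphs. A complete metric space is *Ahlfors d-regular* if it carries a measure giving balls of radius r mass comparable to r^d, for r up to its diameter. Following [7], a graph is *(τ, M)-quasi-packed* in it, with τ, M ≥ 1, if its vertices have Borel sets Q_v such that:

- B(x_v, ρ_v) ⊆ Q_v ⊆ B(x_v, τρ_v) for some x_v and ρ_v > 0;
- dist(Q_u, Q_v) ≤ τ min(diam Q_u, diam Q_v) for each edge uv;
- each ball of radius r ≥ 0 meets at most M of the sets with diameter at least τr.

**Corollary 1.** *Let a connected graph on n vertices be (τ, M)-quasi-packed in an Ahlfors d-regular space, d ≥ 2. Let Δ_k be the sum of its k largest degrees. For 1 ≤ k < n, the kth nonzero eigenvalue of its normalized Laplacian satisfies*

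$$\lambda_k\le C\,\frac{\Delta_k}{k}\Big(\frac kn\Big)^{2/d},$$

*where C depends only on τ, M and the space.*

Lee proved this with an extra factor log²(n/k) and asked whether the logarithmic loss can be removed [7, Theorem 3.16 and Remark 1.11].

### II.E Reliability in High Dimension

The preceding bounds need ε to be at least exponentially small in d. In imaging, d is large and ε is around 0.01. We therefore ask whether such an MNR guarantees even a weakly predictable phenotype.

**Theorem 4.** *Let 𝒳 be Euclidean ℝ^d.*

*(i) If ε < 1/(16(d+2)²), then Λ₁ ≥ 1/(4(d+2)).*

*(ii) If 0 < ε₀ ≤ 1/2 and u = log d/log(1/ε₀) ≥ C, there is a model with ε ≤ ε₀ and*

$$\Lambda_1\le d^{-cu/\log^2u}.$$

So an MNR bound of d^{−o(1)} is compatible with every R² being smaller than every inverse power of d.

This also limits hypothesis testing. For a nonconstant binary Y, the χ² divergence of the law of (X, Y) from independence equals R²(Y). A study of n subjects with one scan each is thus within total variation ½(e^{nΛ₁} − 1)^{1/2} of independence. In the models of (ii) with ε₀ = d^{−o(1)}, this tends to zero for every n polynomial in d.

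### II.F Estimator

The sample MNR of [1], with ties counted as errors, is a U-statistic of order two over the n subjects. Its kernel lies in [0, 1] and its mean is ε. Hoeffding's reduction to independent sums [15, Section 5] gives ℙ(ε̂ ≤ ε/2) ≤ exp(−⌊n/2⌋ε/8). Hence, with probability at least 1 − α,

$$\varepsilon\le\max\{2\hat\varepsilon,\ 8\log(1/\alpha)/\lfloor n/2\rfloor\}.$$

On this one event, the upper bounds of Theorems 1–3 hold with the right side in place of ε, for all tasks and all k.

## III Discussion

**Summary.** In a finite-dimensional normed space, MNR controls the cost of noise for every task of finite variation. For regular noise it is equivalent to the worst-case cost. The dependence on dimension is unavoidable.

**Recommendations.**

- Report the dimension along with the MNR. The quantity that enters the guarantee is ε^{1/d}.
- In high dimension, support a high discriminability with the ICCs of explicit features.

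**Next Steps.** We have not determined the best dependence on d in Theorem 3. Theorem 4 leaves open the range of ε between order d^{−2} and d^{−o(1)}.

## A Theoretical Analysis

Call a finite family of triples (v_i, x_i, x_i′) *separated* if δ(x_i, x_j) > δ(x_i, x_i′) for all i ≠ j. The first lemma turns a bound on separated families into a bound on an expectation.

**Lemma 1.** *Let w ≥ 0 be bounded and measurable. If Σ_i w(v_i, x_i, x_i′)² ≤ K for every separated family, then 𝔼w(V, X, X′) ≤ √(2Kε).*

**Lemma 2.** *In normed ℝ^d:*

*(a) The balls B(x_i, ‖x_i − x_i′‖) of a separated family split into 5^d subfamilies of disjoint balls.*

*(b) If f is ℓ-Lipschitz and constant outside a ball of radius ρ, then K(f) ≤ (6ℓρ)^d.*

*(c) For countably many uniformly bounded functions, K(sup_j f_j) ≤ Σ_j K(f_j).*

The next lemma divides an arbitrary distribution into small soft cells.

**Lemma 3.** *Suppose the balls of 𝒳 are compact, and each is covered by at most N balls of a quarter its radius. Let 0 < h ≤ 1, and let F be the set of atoms of P with mass at least h/N. There are m ≤ N/h balls B(z_i, r_i) and a map ψ from 𝒳 to the Euclidean unit sphere of ℝ^{m+1} such that P({ψ_i ≠ 0} ∖ F) ≤ h for every i, and*

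$$|\psi(x)-\psi(y)|\le d\Big(\sum_{i\le m}|b_i(x)-b_i(y)|^d\Big)^{1/d},\qquad b_i(x)=\min\Big\{1,\Big(2-\frac{\delta(x,z_i)}{r_i}\Big)_+\Big\}.$$

Write ℰ(f) = ½𝔼(f(X) − f(X′))². Then ICC(f) := Corr(f(X), f(X′)) = 1 − ℰ(f)/Var f(X).

**Lemma 4.** *Let (X, X′) be any exchangeable pair with marginal P. Take ψ and F from Lemma 3 with h = 1/(4k). If P(F) ≤ 1/4, there is a k-dimensional space of centered functions in L²(P) on which*

$$\mathcal E(f)\le\big(\mathbb E|\psi(X)-\psi(X')|^2+4P(F)\big)\,\mathbb Ef(X)^2.$$

The last lemma is the standard duality of canonical correlations.

**Lemma 5.** *Let λ > 0. There is a k-dimensional space of centered phenotypes with R² ≥ λ if and only if there is a k-dimensional space of centered functions of the scan with ICC ≥ λ.*

## B Proof of Lemmas

*Proof of Lemma 1.* We use the Caro–Wei proof of Turán's theorem [16]. Draw n independent triples, with weights w_i. Join i and j if they violate separation in either order. This has probability at most 2ε.

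Order the vertices at random, and keep each vertex that precedes all its neighbors. The kept family is separated, and i is kept with probability 1/(1 + deg i). Thus Σ w_i²/(1 + deg i) ≤ K. By Cauchy–Schwarz,

$$\Big(\sum_iw_i\Big)^2\le K\sum_i(1+\deg i).$$

Taking expectations gives n²(𝔼w)² ≤ K(n + 2n²ε). Let n → ∞. □

*Proof of Lemma 2.* (a) This is the Besicovitch argument of [17]. Color the balls greedily in order of decreasing radius. A ball of radius zero meets no other. Otherwise, normalize the current ball to B(0, 1). It and the earlier balls meeting it have centers c_i and radii r_i with

$$r_i\ge1,\qquad\|c_i\|\le1+r_i,\qquad\|c_i-c_j\|>r_i\quad(i\ne j).$$

Retract the centers radially onto B(0, 2). We claim the images are at least 1 apart. This is clear if neither center moves.

Otherwise suppose ‖c_i‖ ≥ s := max(2, ‖c_j‖). Moving c_i radially to norm s leaves it at distance at least r_i − (1 + r_i − s) = s − 1 from c_j. Scaling both points by 2/s leaves distance at least 2(s−1)/s ≥ 1. By volume, there are at most 5^d such points, so a color is available.

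(b) Let f be constant outside B(z, ρ). Only balls meeting B(z, ρ) contribute. For such a ball of radius r, put s = min(r, ρ). Its oscillation is at most 2ℓs, and it contains a ball of radius s inside B(z, 3ρ). Disjointness gives Σ s^d ≤ (3ρ)^d.

(c) The oscillation of a supremum is at most the supremum of the oscillations. □

*Proof of Lemma 3.* Put η = h/N, and let μ be P restricted to the complement of F. All balls of sufficiently small radius have μ-mass less than η. Otherwise tightness and compactness would produce an atom of μ with mass at least η.

Choose balls successively, as long as the μ-mass not yet covered exceeds η. Let r_i be the least integer power of 2 for which some ball B(z_i, r_i) contains uncovered mass at least η. The process ends after m ≤ 1/η steps. At step i, each ball of radius r_i/2 has uncovered mass less than η. Hence B(z_i, 2r_i) has uncovered mass at most h.

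Define

$$t_i=\tfrac\pi2b_i^{d/2},\qquad\psi_i=\sin t_i\prod_{j<i}\cos t_j,\qquad\psi_{m+1}=\prod_{j\le m}\cos t_j.$$

Then |ψ| = 1. For i ≤ m, the function ψ_i vanishes outside B(z_i, 2r_i) and on all earlier balls. The function ψ_{m+1} vanishes on all m balls. This gives the mass bounds.

Now move the vector b linearly from b(x) to b(y) in unit time. Put D_i = b_i(y) − b_i(x) and q_i = ∏_{j<i} cos²t_j. The line element in spherical coordinates gives

$$|\dot\psi|^2=\sum_iq_i\dot t_i^2=(\pi d/4)^2\sum_iq_i\,b_i^{d-2}D_i^2.$$

Since sin t_i ≥ b_i^{d/2} and q_i ≤ 1, we have q_i b_i^{d−2} ≤ (ψ_i²)^{1−2/d}. By Hölder's inequality and Σψ_i² ≤ 1, the last sum is at most (Σ|D_i|^d)^{2/d}. Integrating the speed proves the lemma. □

*Proof of Lemma 4.* Put φ₀ = 1_F and φ_i = ψ_i 1_{F^c} for i ≥ 1. Then Σφ_i² = 1 and

$$2\sum_i\mathcal E(\varphi_i)\le\mathbb E|\psi(X)-\psi(X')|^2+4P(F).$$

Choose an orthonormal basis f₁, f₂, … of their span in L²(P) that diagonalizes ℰ, with values a₁ ≤ a₂ ≤ ⋯. Put w_l = Σ_i⟨φ_i, f_l⟩². Then Σw_l = 1 and Σa_l w_l = Σℰ(φ_i).

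For i ≥ 1, Cauchy–Schwarz gives ⟨φ_i, f_l⟩² ≤ h∫φ_i²f_l² dP. Applying Bessel's inequality to φ₀, we obtain

$$\sum_{l\le k}w_l\le kh+P(F)\le\tfrac12.$$

So the span has dimension greater than k, and a_{k+1} ≤ 2Σℰ(φ_i). The span of f₁, …, f_{k+1} contains the required centered subspace. □

*Proof of Lemma 5.* On centered variables, let Tf = 𝔼(f(X) | V). Its adjoint is T*Y = 𝔼(Y | X). Conditional independence gives ICC(f) = ‖Tf‖₂²/‖f‖₂², while R²(Y) = ‖T*Y‖₂²/‖Y‖₂².

Since ‖Tf‖₂² ≤ ‖T*Tf‖₂‖f‖₂, we have R²(Tf) ≥ ICC(f). Likewise ICC(T*Y) ≥ R²(Y). Each map is injective on a space where its ratio is positive. □

## C Proof of Theorems

### Proof of Theorem 1

(i) Given V and X, the open ball around X of radius ‖X − θ‖ is convex and omits θ. It therefore misses a closed halfspace containing θ. Hence

$$\mathbb P(\|X-\theta\|\le\|X-X'\|\mid V,X)\ge1/(d+1).$$

Put w = |f(X) − f(θ)|^{d/2} 1{‖X − θ‖ ≤ ‖X − X′‖}. Then w² is at most the dth power of the oscillation of f on B(X, ‖X − X′‖). By Lemma 2(a), its sum over a separated family is at most 5^d K(f). Lemma 1 gives

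$$\mathbb E|f(X)-f(\theta)|^{d/2}\le(d+1)\sqrt{2\cdot5^dK(f)\,\varepsilon}.$$

Finally, 5(√2(d+1))^{2/d} ≤ 15√2 < 22.

(ii) Scale so that σ = 1. Take a maximal set of points at mutual distances at least 1/8, and partition ℝ^d into Borel cells C_z ⊆ B(z, 1/8) indexed by it. Put μ_z = ℙ(θ ∈ C_z) and S = Σμ_z².

*We first bound ε by S.* Let D be the distance between the true values of two independent subjects. For t ≥ 1, at most (21t)^d of the points lie within t + 1/4 of any one of them. Using 2μ_zμ_{z′} ≤ μ_z² + μ_{z′}², we get

$$\mathbb P(D\le t)\le(21t)^dS.$$

If ‖X − X″‖ ≤ ‖X − X′‖, one of the three scans is at distance at least D/4 from its true value. Given the subjects, this has probability at most 3(4A/D)^{2d}. Summing over dyadic ranges of D gives

$$\varepsilon\le(84A)^dS\Big(1+3\sum_{j\ge0}2^{d(j+1)-2dj}\Big)\le5(168A)^dS.$$

*We next construct a rule.* Greedily color the points with 17^d colors, so that points of the same color are more than 1 apart. Some color class Z has S′ := Σ_{z∈Z} μ_z² ≥ 17^{−d}S. With independent fair bits ξ_z, put

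$$f(x)=\sup_{z\in Z}\ \xi_z\,\mu_z^{2/d}\min\{1,(2-8\|x-z\|)_+\}.$$

Lemma 2(b, c) gives K(f) ≤ 12^d S′.

Suppose θ ∈ C_z with z ∈ Z, and ‖X − θ‖ ≥ 1. Then X lies in the support of at most one bump, which is not the bump at z. With probability at least 1/4 over the bits, f(θ) = μ_z^{2/d} and f(X) = 0. So some choice of bits gives 𝔼|f(X) − f(θ)|^{d/2} ≥ S′/8. Therefore

$$\mathcal C^d\ge\frac{S'}{64\cdot12^d}\ge\frac{\varepsilon}{320\,(204\cdot168A)^d}.\qquad\square$$

### Proof of Theorem 2

Write Δ = f(X) − f(θ). The predictor f(X) has excess squared error 𝔼Δ². The classifier 1{f(X) > 1/2} has excess error at most 2𝔼|Δ|. The upper bounds follow from Theorem 1(i), using 𝔼Δ² ≤ 𝔼|Δ|^{d/2} when d < 4.

For sharpness, place m pairs of points far apart and let θ be uniform on the 2m points. A scan equals θ with probability 2/3, and equals its partner otherwise. Then θ is a centerpoint and ε ≤ 1/m.

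Let f equal 1/2 + a at one point of each pair and 1/2 − a everywhere else. Let Y be Bernoulli with mean f(θ). Then K(f) ≤ m(2a)^d and 𝔼(Y | X) = 1/2 ± a/3. The excess squared error is 8a²/9, and the excess classification error is 2a/3. Taking m = ⌈1/ε₀⌉ and 2a = (K/m)^{1/d} gives the exponents 2/d and 1/d with the stated constants.

For the exponent 1/2, take m = ⌊K⌋ and a = 1/2. Give the pairs total probability w = √(mε₀). Measure the remaining subjects without noise, with a nonatomic distribution far from the pairs. Then ε ≤ w²/m = ε₀, and the excess squared error is 2w/9 ≥ √(Kε₀)/9. □

### Proof of Theorem 3

**Upper bounds.** Take a maximal set in B(z, 4s) with mutual distances exceeding s. The balls of radius s/2 around its points are disjoint. Each occupies at least a fraction (17H)^{−d} of the volume of B(z, 9s/2). Thus Lemma 3 applies with N = (17H)^d.

The squared masses of the atoms sum to ℙ(X = X″) ≤ ε. Hence

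$$P(F)\le\min(1,N\varepsilon/h)\le(N\varepsilon/h)^t\qquad(0<t\le1).\tag{1}$$

Define w ≥ 0 by

$$w(x,x')^2=\sum_i1\{\delta(x,z_i)<2r_i\}\min\{1,\delta(x,x')/r_i\}^d.$$

Then Σ|b_i(x) − b_i(x′)|^d ≤ w(x, x′)² + w(x′, x)².

Fix i and a separated family. The balls around the x_j with radii s_j = ½min{r_i, δ(x_j, x_j′)} are disjoint. If δ(x_j, z_i) < 2r_i, then

$$B(x_j,s_j)\subseteq B(z_i,3r_i)\subseteq B(x_j,5r_i).$$

Comparing volumes gives Σ_j (s_j/(5Hr_i))^d ≤ 1, where the sum is over these j. So w² sums to at most m(10H)^d over the family. Lemmas 1 and 3, together with the exchangeability of X and X′, yield

$$\big\|\,|\psi(X)-\psi(X')|\,\big\|_{d/2}\le500H^2d\,(\varepsilon/h)^{1/d}.\tag{2}$$

Take h = 1/(4k). Lemmas 4 and 5 give

$$1-\Lambda_k\le\mathbb E|\psi(X)-\psi(X')|^2+4P(F),$$

an inequality that is trivial when P(F) > 1/4. Apply (1) with t = γ and (2). When d < 4, also use |ψ(X) − ψ(X′)| ≤ 2. This proves the first bound.

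For the second, take h = 1/k and round ψ as in [18]. Draw independent uniform pairs (I_l, U_l) from {1, …, m+1} × [0, 1]. Let J(x) be the index I_l of the first pair with U_l < ψ_{I_l}(x)². Then

$$\mathbb P(J(x)\ne J(y))\le\sum_i|\psi_i(x)^2-\psi_i(y)^2|\le2|\psi(x)-\psi(y)|.$$

Fix a realization, defined P-almost everywhere, with ℙ(J(X) ≠ J(X′)) ≤ 2𝔼|ψ(X) − ψ(X′)|.

Generate a phenotype by drawing a fresh scan X′ of the subject. If X′ ∉ F, set Y = J(X′). Otherwise choose one of k new labels uniformly. Each class has probability at most 1/k. The classifier J(X) has error at most ℙ(J(X) ≠ J(X′)) + P(F). Apply (2), and (1) with t = 1/d.

**Lower bounds.** We first describe two base models.

*Gaussian model.* Let X = √ρ V + √(1−ρ) Z, with V and Z independent standard Gaussian vectors. Put τ = 1 − ρ. Every function has ICC at most ρ [19].

In each coordinate, a = X − X′ and b = X − X″ have variances 2τ and 2, and covariance τ. With t = (1−τ)/(8τ),

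$$\mathbb Ee^{t(a^2-b^2)}=\big[(1-4t\tau)(1+4t)+4t^2\tau^2\big]^{-1/2}\le\sqrt{4\tau}.$$

Markov's inequality gives ε ≤ (4τ)^{d/2}. So for each 0 < ε′ ≤ 1, there is a model with ε ≤ ε′ in which every function has 1 − ICC ≥ (ε′)^{2/d}/4.

*Tree model.* Place the level-j vertices of a binary tree, in their natural order, at

$$\big((2i-1)2^{-j-1},\,y_j\big),\qquad y_j=3(3/4)^j,\quad1\le i\le2^j,\quad0\le j\le n.$$

A subject is an edge. Choose its level j ∈ {1, …, n} with probability π_j = p(9/8)^j, where p normalizes the sum. Then choose uniformly among the edges joining levels j−1 and j. A scan is a uniform endpoint.

A level-j edge has length at most y_j/3 + 2^{−j−1} ≤ y_j/2. A ball of this radius around either endpoint meets only levels j−2, …, j+2. It contains at most a fraction y_j + 2^{2−j} ≤ 7(3/4)^j of each. Hence

$$\varepsilon\le Cp^2\sum_j\big((9/8)^2(3/4)\big)^j\le C'p^2.$$

Let D_j be the jth increment of f along a uniform root-to-leaf path. Given its level, X is uniform. Therefore

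$$\operatorname{Var}f(X)\le\mathbb E\Big(\sum_j|D_j|\Big)^2\le\Big(\sum_j\pi_j^{-1}\Big)\sum_j\pi_j\mathbb ED_j^2\le\frac{32}{p}\,\mathcal E(f).$$

As n increases, p decreases from 8/9 to zero, with successive ratios at least 8/17. So for each 0 < ε′ ≤ 1, there is a planar model with ε ≤ ε′ in which every function has 1 − ICC ≥ c√ε′.

*Passing to k phenotypes.* Take an equal mixture of m translates of a base model with MNR at most ε′ = mε₀/2. As the translates move apart, the MNR tends to the base MNR divided by m. It is thus eventually at most ε₀.

For Λ_k, take m = k. Every k-dimensional space of centered functions contains a nonzero function centered within each copy, since this imposes only k − 1 further conditions. Its ICC obeys the bound for the base model. Use the Gaussian model for d ≥ 4 and the tree for d = 2, 3, then apply Lemma 5.

For e_k, take m = ⌊k/2⌋ Gaussian copies with ρ = cos(π/2n) and n = ⌈3(ε′)^{−1/d}⌉. The base MNR is at most (3/n)^d ≤ ε′. Within each copy, every class has conditional probability at most 1/2.

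Suppose a classifier has error e in one copy. It disagrees on two scans of a subject with probability at most 2e, and on independent subjects with probability at least 1/2 − 2e. As in [20], rotate one standard Gaussian vector into an independent one in n equal angles. Each consecutive pair has the law of (X, X′). Thus 1/2 − 2e ≤ 2ne, and e ≥ (ε′)^{1/d}/20. □

### Proof of Corollary 1

Here constants may depend on τ, M and the space. Let (X, X′) = (x_u, x_v) for a uniformly random oriented edge uv. Apply Lemma 3 with h = 1/(4k), so that m ≤ Ck.

Put ω_i(v) = min(1, diam Q_v/r_i) if Q_v meets B(z_i, 3r_i), and put ω_i(v) = 0 otherwise. At most M of the contributing sets have diameter at least 3τr_i. The others lie in B(z_i, Cr_i), overlap at most M times, and have volume at least c(diam Q_v)^d. Hence Σ_v ω_i(v)^d ≤ C.

For each edge uv, we claim

$$|b_i(x_u)-b_i(x_v)|\le C(\omega_i(u)+\omega_i(v)).$$

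We may assume δ(x_u, z_i) < 2r_i. If diam Q_u ≥ r_i/(1+τ), the claim is immediate. Otherwise Q_v meets B(z_i, 3r_i), and the claim follows from δ(x_u, x_v) ≤ (1+τ)(diam Q_u + diam Q_v).

Put ω(v)^d = Σ_i ω_i(v)^d. Then |ψ(x_u) − ψ(x_v)| ≤ C(ω(u) + ω(v)) on edges, and Σ_v ω(v)^d ≤ Ck.

Edges touching the k vertices of largest degree contribute at most 4Δ_k to Σ_{uv}|ψ(x_u) − ψ(x_v)|². By Hölder's inequality, the remaining edges contribute at most

$$C\frac{\Delta_k}{k}\sum_v\omega(v)^2\le C'\frac{\Delta_k}{k}\,k^{2/d}n^{1-2/d}.$$

The set F contains the centers of at most Ck vertices, whose total degree is at most CΔ_k. The sum of all degrees is at least n, and k/n ≤ (k/n)^{2/d}. Lemma 4 and the min–max principle give the result when P(F) ≤ 1/4. Otherwise λ_k ≤ 2 ≤ 8P(F) gives it. □

### Proof of Theorem 4

(i) Add independent Gaussian noise of small variance to every scan. This cannot increase Λ₁. As the variance tends to zero, the upper limit of the MNR is at most ε, because the event defining ε is closed. We may therefore assume that P has a density.

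Put D = d + 2 and lift y to ỹ = (1, y, |y|²). The lifted law gives no mass to proper linear subspaces. For any such law, there is an invertible matrix G such that ζ(y) = Gỹ/|Gỹ| satisfies 𝔼ζζᵀ = I/D [21]. We use this normalization as Forster did [22].

Let r(x) be the least radius with P(B(x, r(x))) = 1/(4D). The function r(x)² − |y − x|² is linear in ỹ. So there is a measurable unit vector α(x) such that ⟨α(x), ζ(y)⟩ ≥ 0 exactly on this ball.

The variable Z = ⟨α(X), ζ(X″)⟩ satisfies |Z| ≤ 1, 𝔼Z² = 1/D and ℙ(Z ≥ 0) = 1/(4D). Hence

$$\mathbb EZ=2\mathbb EZ_+-\mathbb E|Z|\le-1/(2D).$$

For Z′ = ⟨α(X), ζ(X′)⟩, the event Z′ < 0 forces P(B(X, |X − X′|)) ≥ 1/(4D). By Markov's inequality it has probability at most 4Dε ≤ 1/(4D). Thus 𝔼Z′ ≥ −1/(4D).

By the proof of Lemma 5, Cov(f(X), g(X′)) ≤ Λ₁ sd(f(X)) sd(g(X)). Since α and ζ are unit vectors,

$$\frac1{4D}\le\mathbb EZ'-\mathbb EZ=\sum_j\operatorname{Cov}(\alpha_j(X),\zeta_j(X'))\le\Lambda_1.$$

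(ii) We hide a subject's identity in parity constraints, and then express those constraints by Euclidean distance. Interpolating parity on its typical range is a device used in [23]. Related polynomial embeddings give statistical query lower bounds for halfspaces [24, 25]. Here we must also obtain conditionally independent repeats and a single Euclidean metric.

*Step 1: a nearly unpredictable measurement.* Let n ≥ 2. A subject is a uniform symmetric n × n matrix S over 𝔽₂. A scan is x = (a, Sa), with a uniform and nonzero. Its law is uniform on Ω = (𝔽₂ⁿ ∖ {0}) × 𝔽₂ⁿ. Put

$$\omega((a,b),(a',b'))=a\cdot b'+a'\cdot b.$$

This bit is zero for two scans of one subject, and is fair for independent subjects.

If a ≠ a′, then (Sa, Sa′) is uniform subject to ω = 0. To see this, change basis so that a and a′ are the first two coordinate vectors. So on {a ≠ a′}, the law of two repeats has density 1 + (−1)^ω with respect to the uniform law on Ω². The event a = a′ has probability 1/(2ⁿ − 1), and on it the repeats coincide.

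Let f be centered with variance one. On each block a = a′, the matrix 1 + (−1)^{a·b}(−1)^{a·b′} is positive semidefinite. Including these blocks can only increase the quadratic form. The full matrix (−1)^ω on 𝔽₂^{2n} is a Hadamard matrix of norm 2ⁿ. Therefore

$$\operatorname{ICC}(f)\le\frac1{2^n-1}+\frac{2^n}{|\Omega|}=\frac2{2^n-1}.\tag{3}$$

Now let subjects and scans consist of t independent copies of this construction. The test–retest operator is a tensor power of a positive semidefinite contraction that fixes constants. So (3) still holds.

*Step 2: a matrix of small rank.* Let s(x, y) be the expression defining ω, evaluated over the integers. For independent uniform bit strings, it is Binomial(2n, 1/4). For an integer 1 ≤ ℓ ≤ n, Hoeffding's inequality and the densities above bound ℙ(|s − n/2| > ℓ) by

- 4e^{−ℓ²/n} for independent subjects;
- 8e^{−ℓ²/n} + 1/(2ⁿ − 1) for repeats.

Let q be a polynomial of degree at most 2ℓ that equals parity, with values 0 and 1, on the integers within ℓ of n/2. Put

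$$\Gamma(x,y)=\sum_{j\le t}q(s(x_j,y_j)).$$

This matrix is symmetric. Expanding in multilinear monomials of the bits of each x_j shows that its rank r is at most t(en/ℓ)^{2ℓ}. Write Γ(x, y) = ⟨α(x), β(y)⟩ with vectors in ℝ^r.

*Step 3: a Euclidean realization.* Give each scan an independent uniform type in {1, …, m}. For each pair of types i < j, reserve a copy of ℝ^r. In it, scans of type i record α(x), scans of type j record −β(x), and other scans record zero. One additional private coordinate per type brings all vectors to the same length.

The dimension is at most m²r. For scans of different types, the squared distance is a fixed constant plus 2Γ(x, y). Since types are independent noise, (3) continues to hold.

Suppose that X′ and X″ both differ in type from X, all 2t sums lie in the interpolation range, and at least one of the stranger's t parities is odd. Then Γ(X, X′) = 0 and Γ(X, X″) ≥ 1, so the repeat is strictly closer. Consequently,

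$$\varepsilon\le\frac2m+12te^{-\ell^2/n}+\frac t{2^n-1}+2^{-t}.\tag{4}$$

*Step 4: parameters.* Put L₀ = log(1/ε₀) and κ = c₀u²/log²u, where 0 < c₀ ≤ 1. Take

$$m=\lceil8/\varepsilon_0\rceil,\quad t=\lceil\log_2(4/\varepsilon_0)\rceil,\quad n=\lceil\kappa L_0\rceil,\quad\ell=\big\lceil\sqrt{n\log(48t/\varepsilon_0)}\,\big\rceil.$$

Once κ exceeds an absolute constant, ℓ is comparable to √κ L₀, we have ℓ ≤ n, and each term in (4) is at most ε₀/4. Moreover, for an absolute C₁,

$$\log(m^2r)\le C_1L_0\sqrt\kappa\log\kappa\le2C_1\sqrt{c_0}\,\log d.$$

Fix c₀ so that the last expression is at most log d. Then take the lower bound C on u large enough to make κ sufficiently large. The model fits in ℝ^d, and (3) and Lemma 5 give

$$\Lambda_1\le4\cdot2^{-n}\le e^{-\kappa L_0/2}=d^{-c_0u/(2\log^2u)}.\qquad\square$$

## D Bibliography

1. S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, Consortium for Reliability and Reproducibility, C. E. Priebe, J. T. Vogelstein. Optimal design for discovery science: applications in neuroimaging. Manuscript, 2016.
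2. E. W. Bridgeford et al. Eliminating accidental deviations to minimize generalization error and maximize replicability. *PLoS Comput. Biol.* 17, 2021.
3. Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911.
4. J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
5. D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
6. E. S. Finn, M. D. Rosenberg. Beyond fingerprinting: choosing predictive connectomes over reliable connectomes. *NeuroImage* 239, 2021.
7. J. R. Lee. Discrete uniformizing metrics on distributional limits of sphere packings. *Geom. Funct. Anal.* 28, 2018. Numbering follows arXiv:1701.07227.
8. G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44, 1997.
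9. D. A. Spielman, S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.* 421, 2007.
10. N. Korevaar. Upper bounds for eigenvalues of conformal metrics. *J. Differential Geom.* 37, 1993.
11. A. Grigor'yan, Y. Netrusov, S.-T. Yau. Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry* IX, 2004.
12. J. A. Kelner, J. R. Lee, G. N. Price, S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.* 21, 2011.
13. R. Rado. A theorem on general measure. *J. London Math. Soc.* 21, 1946.
14. J. Malý. Absolutely continuous functions of several variables. *J. Math. Anal. Appl.* 231, 1999.
15. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
16. N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
17. Z. Füredi, P. A. Loeb. On the best constant for the Besicovitch covering theorem. *Proc. Amer. Math. Soc.* 121, 1994.
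18. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.
19. H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.* 21, 1941.
20. G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
21. D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.
22. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
23. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
24. I. Diakonikolas, D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
25. R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
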